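# CONVEX BODIES WITH NO REGULAR CONIC REPRESENTATION OVER CONES WITH DIRECTIONALLY DIFFERENTIABLE PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order analysis of conic programs often assumes that the metric projection onto the constraint cone is directionally differentiable. We show that this cannot always be arranged by remodeling the feasible set. There is a convex body in $\mathbb R^{35}$ that is not the affine image of any compact set described by a metrically subregular, cone-convex $\mathcal C^2$ constraint over such a cone, whatever the dimension of the cone. If auxiliary variables are excluded, there is an example in $\mathbb R^5$. A nondifferentiable projection onto the body is not enough for this: every planar convex body, and every smooth convex body in any dimension, is a nondegenerate affine section of a cone with directionally differentiable projection. The main tool is a rigidity theorem for spans of Lagrange multipliers, proved by Baire category and the smoothing property of the Radon transform.

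**Key words.** conic programming, metric projection, directional differentiability, nondegeneracy, extended formulations, Radon transform

**AMS subject classifications.** 49J52, 52A20, 90C25, 90C31

## 1. Introduction

We consider *representations* of a convex body $\Gamma\subset\mathbb R^m$ (a compact convex set with interior points) of the form

$$\Gamma=\pi(\Phi),\qquad \Phi:=\{z\in\mathbb R^n\mid g(z)\in\Theta\}.\tag{1.1}$$

Throughout, $\pi$ is affine, $\Theta\subset\mathbb R^l$ is a closed convex cone, and $g:\mathbb R^n\to\mathbb R^l$ is of class $\mathcal C^2$ and *$\Theta$-convex*. The last condition means that $\langle\lambda,g(\cdot)\rangle$ is convex for each $\lambda$ in the polar cone $\Theta^*$. The dimensions $n$ and $l$ are finite but unrestricted. We call a representation

- *direct* if $n=m$ and $\pi$ is the identity;
- *regular* if $\Phi$ is compact and the constraint is metrically subregular on $\Phi$, i.e., an estimate $\operatorname{dist}(z;\Phi)\le\kappa\operatorname{dist}(g(z);\Theta)$ holds near each point of $\Phi$;
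- *nondegenerate* if $\nabla g(z)\mathbb R^n+\operatorname{lin}T_\Theta(g(z))=\mathbb R^l$ for all $z\in\Phi$ or, equivalently, if $\nabla g(z)^*$ is injective on $\operatorname{span}N_\Theta(g(z))$ for these $z$.

Nondegeneracy implies Robinson's constraint qualification, which implies metric subregularity [6]. We call $\Theta$ *admissible* if its metric projection $P_\Theta$, equivalently $P_{\Theta^*}=I-P_\Theta$, is directionally differentiable on all of $\mathbb R^l$.

Mordukhovich, Outrata and Ramírez [14] study direct nondegenerate representations over cones that are also $\mathcal C^2$-reducible. For admissible $\Theta$ they prove that $P_\Gamma$ is directionally differentiable, compute the graphical derivative of $N_\Gamma$, and characterize isolated calmness [14, Lemma 3.2, Theorems 3.3 and 6.1]. They regard admissibility as a mild requirement. We ask how many feasible sets such a theory could reach if admissibility were kept, reducibility dropped, nondegeneracy weakened, and auxiliary variables allowed. Some constraint qualification must remain. Indeed, with $h_\Gamma$ the support function, every body has the direct representation given by $\Theta=\mathbb R_-$ and $g(y)=\int_{\|u\|=1}(\langle u,y\rangle-h_\Gamma(u))_+^3\,du$.

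We prove the following.

1. For every $m\ge35$, some body in $\mathbb R^m$ has **no regular representation** over an admissible cone (Theorem 4.3).
2. For every $m\ge5$, some body in $\mathbb R^m$ has **no direct regular representation** over an admissible cone (Theorem 4.2).
3. All bodies in $\mathbb R^m$ have **direct nondegenerate representations** over admissible cones if and only if $m\le2$. Smooth bodies have them in every dimension (Proposition 4.1 and Theorem 5.1).

Convex sets with directionally nondifferentiable projections were found by Kruskal [12] and, in the plane, by Shapiro [19]; a $\mathcal C^{1,1}$ example is given in [1]. They yield nonrepresentability for those classes of cones whose second-order properties pass to $\Phi$. Such inheritance is known for second-order regularity under Robinson's condition [5, 6] and for parabolic regularity under metric subregularity [13]. Exact chain rules under a second-order qualification condition are obtained in [8]. By the third result above, no inheritance theorem holds for admissible cones in general, and Shapiro's set is in fact representable. Loss of regularity under linear images was studied by Kiselman [11] and Ancona [2]. Chen, Ma and Sun [7] showed that sections of semidefinite cones can lose any prescribed order of semismoothness. We know of no earlier obstruction that applies to all admissible cones.

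Several ideas are borrowed. Oscillation between geometric scales is the mechanism behind the examples in [1, 19]. Factorizing slack functions through a cone and its polar is the method of Gouveia, Parrilo and Thomas [9]. Generic smoothness of a lift is central to Scheiderer's examples of convex sets without semidefinite representations [18], where it comes from semialgebraicity. Our cones have no such structure, and the lifts may be nowhere differentiable. We show that their *spans along lines* are nevertheless generically smooth. The passage from category to continuity, and then to smoothness by integration, follows a pattern known from functional equations [10].

Section 2 gives a criterion for nondifferentiability of projections. Section 3 proves the rigidity theorem. Section 4 constructs the nonrepresentable bodies, Section 5 contains the positive result, and Section 6 lists what remains open. We write $\Pi_V$ for the orthogonal projector onto a subspace $V$.

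## 2. Projections and a Two-Scale Obstruction

A set $M$ is *derivable* at $a\in M$ if $(M-a)/\tau$ converges in the Painlevé–Kuratowski sense as $\tau\downarrow0$. Derivability is preserved by $\mathcal C^1$ embeddings.

Let $K$ be closed and convex, and let $\nu\in N_K(z)$. The graphs of $N_K$ and of the Lipschitz mapping $P_K$ differ by a linear isomorphism. Hence $P_K$ is directionally differentiable at $z+\nu$ exactly when $\operatorname{gph}N_K$ is derivable at $(z,\nu)$. By [17, Theorem 13.40], this is equivalent to epi-convergence, as $\tau\downarrow0$, of

$$\Delta_\tau(h):=\begin{cases}-2\langle\nu,h\rangle/\tau&\text{if }z+\tau h\in K,\\ \infty&\text{otherwise.}\end{cases}\tag{2.1}$$

If the epi-limit is $\Delta$, then $DN_K(z,\nu)=\partial(\tfrac12\Delta)$. These properties always hold for $\nu=0$; see [20].

LEMMA 2.1 (**homogenization**).

(i) *Let $K$ be closed and convex with $P_K$ directionally differentiable everywhere, and let $C:=\operatorname{cl}\operatorname{cone}(\{1\}\times K)$. Then $P_C$ is directionally differentiable at $\theta+\lambda$ whenever $\lambda\in N_C(\theta)$ and the first coordinate of $\theta$ is positive. If $K$ is compact, then $C$ is admissible.*

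(ii) *If $\Theta$ in* (1.1) *is admissible, then* (i) *applies to*

$$K:=\{(z,w)\mid g(z)+w\in\Theta\},\qquad C:=\operatorname{cl}\operatorname{cone}(\{1\}\times K).\tag{2.2}$$

*Proof.* (i) The relevant part of $\operatorname{gph}N_C$ is the image of $(0,\infty)\times\operatorname{gph}N_K$ under the embedding
$$(\tau,z,\nu)\mapsto\big(\tau(1,z),(-\langle\nu,z\rangle,\nu)\big).$$
For compact $K$, the only other points $\theta+\lambda$ have $\theta=0$. They lie in $C^*$, where $P_{C^*}=I-P_C$ is directionally differentiable.

(ii) The set $K$ is convex because $g$ is $\Theta$-convex. The graph of $N_K$ is the image of $\mathbb R^n\times\operatorname{gph}N_\Theta$ under the $\mathcal C^1$ embedding $(z,\theta,\lambda)\mapsto(z,\theta-g(z),\nabla g(z)^*\lambda,\lambda)$. $\square$

LEMMA 2.2 (**bounded lifts of valid inequalities**). *Let* (1.1) *be regular, and let $C$ be given by* (2.2). *Let $\varphi_a$ be affine functions, nonnegative on $\Gamma$, that depend continuously on a parameter $a$ in a compact set $Z$. Then, for large $R$, the mapping*

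$$\Lambda(a):=\{\sigma\in C^*\mid \|\sigma\|\le R,\ \langle\sigma,(1,z,0)\rangle=-\varphi_a(\pi z)\text{ for all }z\in\mathbb R^n\}\tag{2.3}$$

*has nonempty convex values and compact graph.*

*Proof.* Only nonemptiness needs proof. By compactness, the subregularity estimate holds with one constant $\kappa$ on a neighborhood of $\Phi$. The function
$$\operatorname{dist}(g(z);\Theta)=\max\{\langle\lambda,g(z)\rangle\mid\lambda\in\Theta^*,\ \|\lambda\|\le1\}$$
is convex. The estimate therefore extends to all $z$ along the segments $[P_\Phi(z),z]$.

Put $\psi:=\varphi_a\circ\pi$. We obtain $\psi(z)+\kappa\|\nabla\psi\|\,\|w\|\ge0$ for $(z,w)\in K$. The minimax theorem gives $\mu$ with $\|\mu\|\le\kappa\|\nabla\psi\|$ and $\psi(z)+\langle\mu,w\rangle\ge0$ on $K$. Take $\sigma:=-(\psi(0),\nabla\psi,\mu)$. $\square$

All our counterexamples use

$$Q(s,t):=s^2-3st+t^2,\qquad s_k:=10^{-2k},\qquad t_k:=10^{-2k-1}\quad(k\ge1).$$

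We have $Q(s,t)\ge0$ if $|s|\ge3|t|$ or $|t|\ge3|s|$. Thus $Q(s_k,t_j)\ge0$ for all $k,j$, although $Q(1,1)<0$. In the next lemma the indices $k,j$ may be restricted to an infinite subset of $\mathbb N$, and the finite families may be empty.

LEMMA 2.3 (**two-scale obstruction**). *Let $C$ be a closed convex cone. Let $\sigma_k\to\sigma_\infty$ and finitely many vectors $e_\alpha$ lie in $C^*$. Let $\rho_k\to\rho_\infty$ and finitely many vectors $f_\beta$ lie in $C$. Suppose that, for some $c>0$,*

(a) $-\langle\sigma_k,\rho_j\rangle=c\,Q(s_k,t_j)$ *for all $k,j$;*

(b) $\langle e_\alpha,f_\beta\rangle=0$, $\ \langle e_\alpha,\rho_k\rangle=O(t_k^2)$, *and* $\langle\sigma_k,f_\beta\rangle=O(s_k^2)$;

(c) $\operatorname{dist}(\sigma_k-\sigma_\infty;\operatorname{span}\{e_\alpha\})=O(s_k)$ *and* $\operatorname{dist}(\rho_k-\rho_\infty;\operatorname{span}\{f_\beta\})=O(t_k)$.

*Put $\bar\lambda:=\sigma_\infty+\varepsilon\sum e_\alpha$ and $\bar\theta:=\rho_\infty+\varepsilon\sum f_\beta$. For small $\varepsilon>0$ we have $\bar\lambda\in N_C(\bar\theta)$, and $P_C$ is not directionally differentiable at $\bar x:=\bar\theta+\bar\lambda$.*

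*Proof.* Passing to limits in (a) and (b) gives $\langle\bar\lambda,\bar\theta\rangle=0$, so $\bar\lambda\in N_C(\bar\theta)$. By (c) there are coefficients $a_{k\alpha}\to0$ and $b_{k\beta}\to0$ with

$$\lambda_k:=\sigma_k+\sum(\varepsilon-a_{k\alpha})e_\alpha=\bar\lambda+O(s_k),\qquad
\theta_k:=\rho_k+\sum(\varepsilon-b_{k\beta})f_\beta=\bar\theta+O(t_k).$$

For large $k$ we have $\lambda_k\in C^*$ and $\theta_k\in C$. Along a subsequence, $(\lambda_k-\bar\lambda)/s_k\to d$ and $(\theta_k-\bar\theta)/t_k\to v$. By (a) and (b), there is $M$ independent of $\varepsilon$ such that

$$-\langle\bar\lambda,\theta_k\rangle\le(c+M\varepsilon)t_k^2,\qquad-\langle\lambda_k,\bar\theta\rangle\le(c+M\varepsilon)s_k^2.\tag{2.4}$$

Since $s_k=10t_k$, we also have

$$\langle\lambda_k-\bar\lambda,\theta_k-\bar\theta\rangle=3cs_kt_k-\sum b_{k\beta}\langle\sigma_k,f_\beta\rangle-\sum a_{k\alpha}\langle e_\alpha,\rho_k\rangle=(3c+o(1))s_kt_k.$$

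Hence $\langle d,v\rangle=3c$.

Suppose that $P_C$ is directionally differentiable at $\bar x$. The function
$$G(x):=\tfrac12\|P_Cx\|^2=\max_{\theta\in C}\big\{\langle x,\theta\rangle-\tfrac12\|\theta\|^2\big\}$$
has gradient $P_C$. For $h:=v+d$ there is therefore a number $\gamma$ with
$$G(\bar x+\tau h)=G(\bar x)+\tau\langle\bar\theta,h\rangle+\gamma\tau^2+o(\tau^2).$$
Taking $\tau=t_k$, testing the maximum with $\theta_k$, and using (2.4), we get
$$\gamma\ge\langle h,v\rangle-\tfrac12\|v\|^2-c-M\varepsilon.$$
The same argument for $\frac12\|P_{C^*}x\|^2=\frac12\|x\|^2-G(x)$, with $\tau=s_k$ and $\lambda_k$, gives
$$\tfrac12\|h\|^2-\gamma\ge\langle h,d\rangle-\tfrac12\|d\|^2-c-M\varepsilon.$$
Adding these inequalities yields $3c=\langle d,v\rangle\le2c+2M\varepsilon$, which fails for small $\varepsilon$. $\square$

Conditions (a) and (b) concern only slack values, so they can be built into $\Gamma$. Condition (c) concerns the unknown lifts. The next section provides it.

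## 3. Smoothness of Spans along Lines

For $x,q\in\mathbb R^2$ put

$$[x,q]:=x_2+q_2-x_1q_1,\qquad L(q):=\{x\mid[x,q]=0\}.$$

Thus $q$ parameterizes the nonvertical lines, and $x\in L(q)$ if and only if $q\in L(x)$.

We use two standard facts. The Kuratowski–Ulam theorem says that a meager subset of a product of Euclidean spaces has meager sections over a residual set of base points [16, Chapter 15]. Also, for $s\ge0$, smooth functions of finitely many continuous functions of Sobolev class $H^s_{\rm loc}$ are again of class $H^s_{\rm loc}$ [4, Section 2.8]. The following estimate is classical as well [15, Section II.5]; we include its short proof.

LEMMA 3.1 (**smoothing by the Radon transform**). *Let $s\ge0$, and let $f\in H^s(\mathbb R^2)$ be continuous with compact support. Then $\mathcal Rf(q):=\int f(\tau,\tau q_1-q_2)\,d\tau$ is continuous and belongs to $H^{s+1/2}_{\rm loc}$.*

*Proof.* Continuity is clear. Let $\tilde f$ be the Fourier transform of $f$ in its second variable. In the sense of distributions,
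$$\mathcal Rf(q)=\frac1{2\pi}\iint\tilde f(\tau,\eta)e^{i\eta(\tau q_1-q_2)}\,d\tau\,d\eta.$$
The contribution of $|\eta|\le1$ is smooth. In the rest substitute $\xi=\eta\tau$, and note that $|\xi|\le\text{const}\cdot|\eta|$ on the support. The squared $H^{s+1/2}$ norm of this part is at most a constant times
$$\iint|\eta|^{2s-1}|\tilde f(\xi/\eta,\eta)|^2\,d\xi\,d\eta=\iint|\eta|^{2s}|\tilde f(\tau,\eta)|^2\,d\tau\,d\eta<\infty.\qquad\square$$

THEOREM 3.2 (**rigidity of spans**). *Let $\Omega\subset\mathbb R^2$ be open. Let $\Lambda:\Omega\rightrightarrows\mathbb R^N$ have nonempty convex values, bounded range, and graph closed in $\Omega\times\mathbb R^N$. Then there are a selection $\sigma$ of $\Lambda$ and an open dense set $O\subset\mathbb R^2$ such that*
$$V(q):=\operatorname{span}\sigma(\Omega\cap L(q))$$
*has the following properties:*

(i) *the mapping $q\mapsto\Pi_{V(q)}$ is $\mathcal C^1$ on $O$;*

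(ii) *for $q\in O$, the space $V(q)$ has a basis in $\sigma(\Omega\cap L(q))$ whose Gram determinant is bounded away from zero locally uniformly in $q$.*

*Proof.* Let $\sigma_0(x)$ be the element of least norm in $\Lambda(x)$. The function $\|\sigma_0\|$ is lower semicontinuous, hence continuous at every point of a residual subset $A_0$ of $\Omega$. By closedness of the graph and uniqueness of the least-norm element, $\sigma_0$ itself is continuous at these points.

*Step 1: a transform of subspace fields.* A *field* is a triple $(E,A,U)$ in which $U\subset\mathbb R^2$ is open, $A\subset U$, the set $U\setminus A$ is meager, and $E$ is a subspace-valued mapping that is inner semicontinuous on $A$. Given a field, put
$$W(q):=\sum_{x\in A\cap L(q)}E(x),\qquad B:=\{q\mid A\cap L(q)\text{ is dense in }U\cap L(q)\}.$$

The mapping $(q,\tau)\mapsto(\tau,\tau q_1-q_2)$ is continuous and open, so the preimage of $U\setminus A$ is meager. By the Kuratowski–Ulam theorem, $B$ is residual. Moreover,

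$$B\cap L(x)\text{ is dense in }L(x)\quad\text{for every }x\in\mathbb R^2.\tag{3.1}$$

To see this, apply the same theorem to $(q_1,\tau)\mapsto(\tau,x_2+q_1(\tau-x_1))$. This mapping parameterizes the lines through $x$ and is a homeomorphism of $\{\tau\ne x_1\}$ onto an open set.

If $q^n\in B$ and $q^n\to q$, then each point of $A\cap L(q)$ is a limit of points of $A\cap L(q^n)$. Therefore

$$W(q)\subset\operatorname{Lim\,inf}_n W(q^n).\tag{3.2}$$

In particular, $\dim W$ is lower semicontinuous on $B$. In any nonempty open set we may choose a point of $B$ that maximizes this dimension. It follows that there is an open dense set $\widehat U$ near each point of which $\dim W|_B$ is constant. By (3.2), $W$ is continuous on $B\cap\widehat U$. We call the field $(W^\perp,B\cap\widehat U,\widehat U)$ the *transform* of $(E,A,U)$.

Start with $(E_0,A_0,U_0):=(\mathbb R\sigma_0,A_0,\Omega)$, and let $(E_j,A_j,U_j)$ be the successive transforms. Let $W_j$ and $B_j$ be associated with the $j$th field, so that $E_{j+1}=W_j^\perp$. By (3.1), $B_1=\mathbb R^2$. Consequently, for all $j\ge2$, we have $A_j=U_j$, $B_j=\mathbb R^2$, and $E_j$ is continuous on $U_j$.

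*Step 2: generic periodicity.* If $x\in A_j$ and $q\in A_{j+1}\cap L(x)$, then $E_j(x)\perp E_{j+1}(q)$. Hence

$$E_j\subset E_{j+2}\quad\text{on }A_j\cap A_{j+2}.\tag{3.3}$$

For a residual set of $q$, the set $A_j\cap A_{j+2}\cap L(q)$ is dense in $U_j\cap L(q)$. For such $q$, inclusion (3.3) and inner semicontinuity give $W_j(q)\subset W_{j+2}(q)$. Thus $E_{j+3}\subset E_{j+1}$ on a residual set. Combined with (3.3), this shows that $E_1=E_3=E_5=E_7$ on a residual set.

*Step 3: gain of regularity.* Let $j\ge2$, and suppose that $\Pi_{E_j}\in H^s_{\rm loc}(U_j)$. Fix $\bar q\in U_{j+1}$. Choose finitely many points of $U_j\cap L(\bar q)$ whose subspaces span $W_j(\bar q)$, and choose $0\le\chi\in\mathcal C_c^\infty(U_j)$ positive at these points. The matrix
$$M(q):=\mathcal R(\chi\Pi_{E_j})(q)$$
is continuous and positive semidefinite. Its range lies in $W_j(q)$ and equals $W_j(\bar q)$ at $\bar q$. Since $\dim W_j$ is constant near $\bar q$, the range equals $W_j(q)$ near $\bar q$, and the nonzero eigenvalues stay away from zero. A contour integral of the resolvent then expresses $\Pi_{W_j(q)}$ as a smooth function of $M(q)$. By Lemma 3.1, $\Pi_{E_{j+1}}\in H^{s+1/2}_{\rm loc}(U_{j+1})$.

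Starting from $s=0$ at $j=2$, we obtain $\Pi_{E_7}\in H^{5/2}_{\rm loc}(U_7)\subset\mathcal C^1(U_7)$. So $V_*:=E_7^\perp$ is $\mathcal C^1$ on $U_7$. By Step 2, it agrees with $W_0$ on a residual set $Y\subset B_0\cap U_7$.

*Step 4: the selection.* Applying (3.2) along sequences in $Y$ gives $\sigma_0(x)\in V_*(q)$ whenever $x\in A_0$ and $q\in U_7\cap L(x)$.

For each $x\in\Omega$ choose $x^n\in A_0$ with $x^n\to x$ such that $\sigma_0(x^n)$ converges, and call the limit $\sigma(x)$. This defines a selection of $\Lambda$ that agrees with $\sigma_0$, and is continuous, at every point of $A_0$. If $q\in U_7\cap L(x)$, then $q-(0,[x^n,q])$ belongs to $L(x^n)$ and tends to $q$. Hence $\sigma(x)\in V_*(q)$, and so $V\subset V_*$ on $U_7$.

For $\bar q\in Y$, the values of $\sigma$ at finitely many points of $A_0\cap L(\bar q)$ form a basis of $V_*(\bar q)$. Move these points vertically onto $L(q)$. For $q$ in an open neighborhood of $\bar q$, the new values have Gram determinant bounded away from zero, and so form a basis of $V_*(q)$. The union $O$ of these neighborhoods has the required properties. $\square$

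Auxiliary variables call for a version with a parameter. The spans need not depend continuously on this parameter.

COROLLARY 3.3 (**rigidity with a parameter**). *Let $\Omega\subset\mathbb R^2\times\mathbb R^2$ be open and bounded, and let $\Lambda:\operatorname{cl}\Omega\rightrightarrows\mathbb R^N$ have nonempty convex values and compact graph. Then all $(q,p)$ in an open dense subset of $\mathbb R^2\times\mathbb R^2$ have the following property.*

*If $(x^k,p)\in\Omega$ and $[x^k,q]\to0$, there are $\sigma_k\in\Lambda(x^k,p)$ and finitely many $e_\alpha\in\Lambda(\xi^\alpha,p)$, with $\xi^\alpha\in L(q)$ and $(\xi^\alpha,p)\in\operatorname{cl}\Omega$, such that*
$$\operatorname{dist}(\sigma_k;\operatorname{span}\{e_\alpha\})=O(|[x^k,q]|).$$

*Proof.* Fix open balls $D_1,D_2\subset\mathbb R^2$. For each $p\in D_2$, apply Theorem 3.2 to $\Lambda(\cdot,p)$ on the corresponding section of $\Omega$, obtaining $\sigma^p$ and $V^p$. There are a rational open ball $D_1'\subset D_1$ and integers $d,M$ such that, on $D_1'$, the space $V^p$ has dimension $d$, its projector is $M$-Lipschitz, and the bases in (ii) have Gram determinant at least $1/M$.

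There are countably many triples $(D_1',d,M)$. By Baire's theorem, the parameters $p$ belonging to one of them are dense in some open ball $D_2'\subset D_2$. It suffices to prove the property on $D_1'\times D_2'$.

Let $(q,p)$ lie in this product, and take such parameters $p^n\to p$. For large $k$, the point $q-(0,[x^k,q])$ lies in $D_1'$, and its line contains $x^k$. For each $k$ we have $(x^k,p^n)\in\Omega$ once $n$ is large. If $R$ bounds the range of $\Lambda$, then for these $k$ and $n$
$$\operatorname{dist}\big(\sigma^{p^n}(x^k);V^{p^n}(q)\big)\le MR\,|[x^k,q]|.$$
Pass to a diagonal subsequence in $n$ along which each $\sigma^{p^n}(x^k)$, the chosen basis of $V^{p^n}(q)$, and its base points all converge. The Gram bound keeps the limiting basis independent, so the estimate passes to the limit. $\square$

## 4. Bodies without Admissible Representations

In this section $C$ is the cone (2.2) of the representation under consideration. In each proof we verify the hypotheses of Lemma 2.3, with the first coordinate of $\rho_\infty$ positive. The first coordinate of $\bar\theta$ is then positive too, and Lemma 2.1 shows that $\Theta$ is not admissible.

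We begin with the simplest case, in which nondegeneracy alone supplies condition (c).

PROPOSITION 4.1 (**direct nondegenerate representations**). *For every $m\ge3$, some convex body in $\mathbb R^m$ has no direct nondegenerate representation over an admissible cone.*

*Proof.* Identify $\mathbb R^3$ with the univariate polynomials of degree at most two. Put $Z:=\{0,s_1,s_2,\dots\}$ and
$$\Gamma:=\{y\mid y\ge0\text{ on }Z,\ \ y(0)+y(s_1)+y(s_2)\le1\}.$$
This is a convex body. Consider a direct representation that is nondegenerate at $y=0$, so that $N_\Gamma(0)=\nabla g(0)^*N_\Theta(g(0))$.

For $s\in Z$, let $\mathrm{ev}_s$ be evaluation at $s$. There is $\lambda(s)\in N_\Theta(g(0))$ with $\nabla g(0)^*\lambda(s)=-\mathrm{ev}_s$, and nondegeneracy gives $\lambda(s)-\lambda(0)=O(s)$. By convexity, $\langle\lambda(s),g(y)\rangle\ge-y(s)$ for all $y$. Hence
$$\sigma_k:=(0,-\mathrm{ev}_{s_k},\lambda(s_k))\in C^*,\qquad\rho_k:=(1,Q(\cdot,t_k),0)\in C.$$
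Lemma 2.3 applies with both finite families empty.

For $m>3$ use $\Gamma\times[-1,1]^{m-3}$. Its normals at the origin lie in $\mathbb R^3\times\{0\}$, so restricting $g$ to this subspace preserves nondegeneracy at the origin. $\square$

THEOREM 4.2 (**direct regular representations**). *For every $m\ge5$, some convex body in $\mathbb R^m$ has no direct regular representation over an admissible cone.*

*Proof.* Let $(q^i)_{i\ge1}$ be dense in $(-1,1)^2$, and put
$$\Omega:=\bigcup_{i,k\ge1}\Big\{x\in\mathbb R^2\ \Big|\ |4^ix_1-1|<\tfrac1{10},\ \ |[x,q^i]-s_k|<\tfrac{s_k}{100}\Big\},\qquad Z:=\operatorname{cl}\Omega.$$
In the six-dimensional space of polynomials of degree at most two on $\mathbb R^2$, let
$$\Gamma:=\Big\{y\ \Big|\ y\ge0\text{ on }Z,\ \int_Zy=1\Big\}.$$
Since $Z$ is compact and has interior points, $\Gamma$ is a convex body in the hyperplane $\{\int_Zy=1\}$, which we identify with $\mathbb R^5$.

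Consider a direct regular representation, and define $\Lambda$ by (2.3) with $\varphi_x(y):=y(x)$ for $x\in Z$. Extend the mapping $y\mapsto(1,y,0)$ from the hyperplane to a linear mapping $J$ on the whole polynomial space. Then $Jy\in C$ whenever $y\ge0$ on $Z$, and

$$-\langle\sigma,Jy\rangle=y(x)\quad\text{for all }\sigma\in\Lambda(x).\tag{4.1}$$

Apply Theorem 3.2 and choose $i$ with $q:=q^i\in O$. Let $x^k\in\Omega$ be given by $x^k_1=4^{-i}$ and $[x^k,q]=s_k$, and put $\sigma_k:=\sigma(x^k)$. As $x^k\in L(q-(0,s_k))$, we have $\operatorname{dist}(\sigma_k;V(q))=O(s_k)$. Along a subsequence, $\sigma_k\to\sigma_\infty\in V(q)$. Let $e_\alpha=\sigma(\xi^\alpha)$, with $\xi^\alpha\in\Omega\cap L(q)$, be a basis of $V(q)$.

Now define
$$y_k(x):=Q([x,q],t_k)+200\,t_k^2(4^ix_1-1)^2.$$
If $|4^ix_1-1|\ge1/10$, then $y_k(x)\ge s^2-3st_k+3t_k^2\ge0$, where $s=[x,q]$. At the other points of $\Omega$, the number $[x,q]$ is within one percent of some $s_j$, so $Q([x,q],t_k)\ge0$. Thus $y_k\ge0$ on $Z$, and $\rho_k:=Jy_k\in C$.

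We have $\rho_k=\rho_\infty+O(t_k)$ with $\rho_\infty:=J([\cdot,q]^2)$, whose first coordinate is positive. By (4.1), $-\langle\sigma_k,\rho_j\rangle=Q(s_k,t_j)$ and $\langle e_\alpha,\rho_k\rangle=O(t_k^2)$. Lemma 2.3 applies with no vectors $f_\beta$.

For $m>5$ use $\Gamma\times[-1,1]^{m-5}$. Restricting a direct regular representation of this product to $\mathbb R^5\times\{0\}$ gives one of $\Gamma$. $\square$

With auxiliary variables, the lifts of the points of $\Gamma$ are as uncontrolled as the multipliers. We therefore make the construction symmetric, letting each side carry the line of the other side as a parameter.

THEOREM 4.3 (**arbitrary regular representations**). *For every $m\ge35$, some convex body in $\mathbb R^m$ has no regular representation* (1.1) *over an admissible cone.*

*Proof.* *Step 1: the body.* Let $(q^{i,0},q^{i,1})_{i\ge1}$ be dense in $(-1,1)^2\times(-1,1)^2$. Put $T_0:=\{s_k\mid k\ge1\}$ and $T_1:=\{t_k\mid k\ge1\}$. For $\nu=0,1$, let $\Omega_\nu$ be the union, over $i\ge1$ and $r\in T_\nu$, of the sets

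$$\Big\{(x,p)\ \Big|\ |4^ix_1-1|<\tfrac1{10},\ \ |[x,q^{i,\nu}]-r|<\tfrac r{100},\ \ \|p-q^{i,1-\nu}\|<\tfrac r{100}\Big\}.\tag{4.2}$$

The sets $\Omega_\nu\subset\mathbb R^2\times\mathbb R^2$ are open and bounded. Let $Z_\nu:=\operatorname{cl}\Omega_\nu$. For $a=(x,p)$ and $b=(x',p')$ define

$$S(a,b):=x_1x_1'\,Q(s,t)+(x_1-x_1')^2(s^2+t^2),\qquad s:=[x,p'],\quad t:=[x',p].\tag{4.3}$$

We claim that $S\ge0$ on $Z_0\times Z_1$. By continuity it suffices to take $a$ and $b$ in pieces (4.2) with indices $(i,r)$ and $(i',r')$.

If $i\ne i'$, one of the positive numbers $x_1,x_1'$ exceeds three times the other. Then $(x_1-x_1')^2\ge x_1x_1'$, and so $S\ge x_1x_1'(2s^2-3st+2t^2)\ge0$.

If $i=i'$, we may assume by symmetry that $r\ge10r'$. Since $0<x_1,x_1'<1$, conditions (4.2) give
$$s\ge0.99\,r-0.02\,r'\ge0.98\,r,\qquad|t|\le1.01\,r'+0.02\,r\le0.13\,r.$$
Hence $Q(s,t)\ge0$, and the claim follows.

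For fixed $b$, the polynomial $S(\cdot,b)$ is a combination of monomials in $x_1,x_2,p_1,p_2$ that have total degree at most four and degree at most two in $(x_2,p_1,p_2)$. There are $5+3\cdot4+6\cdot3=35$ such monomials. Therefore
$$\Gamma:=\operatorname{co}\{S(\cdot,b)\mid b\in Z_1\}$$
is a convex body in its affine hull, whose dimension is at most $35$. It suffices to treat this body. Indeed, a regular representation of its product with a cube gives one of $\Gamma$ by composing $\pi$ with a projection.

*Step 2: factorization.* Consider a regular representation of $\Gamma$. For $a\in Z_0$, define $\Lambda_0(a)$ by (2.3) with $\varphi_a(y):=y(a)$. For $b\in Z_1$, put
$$\Lambda_1(b):=\{(1,z,0)\mid z\in\Phi,\ \pi z=S(\cdot,b)\}\subset C.$$
Both mappings have nonempty convex values and compact graphs, and

$$-\langle\sigma,\rho\rangle=S(a,b)\quad\text{for all }\sigma\in\Lambda_0(a),\ \rho\in\Lambda_1(b).\tag{4.4}$$

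*Step 3: rigidity on both sides.* Two open dense sets have an open dense intersection. Hence there is $i$ such that, with $(q,p):=(q^{i,0},q^{i,1})$, the conclusion of Corollary 3.3 holds for $\Lambda_0$ at $(q,p)$ and for $\Lambda_1$ at $(p,q)$.

Let $x^k$ and $\tilde x^k$ have first coordinate $4^{-i}$ and satisfy $[x^k,q]=s_k$ and $[\tilde x^k,p]=t_k$. Then $(x^k,p)\in\Omega_0$ and $(\tilde x^k,q)\in\Omega_1$. The corollary provides
$$\sigma_k\in\Lambda_0(x^k,p),\quad e_\alpha\in\Lambda_0(\xi^\alpha,p),\quad\rho_k\in\Lambda_1(\tilde x^k,q),\quad f_\beta\in\Lambda_1(\tilde\xi^\beta,q)$$
such that $[\xi^\alpha,q]=[\tilde\xi^\beta,p]=0$ and
$$\operatorname{dist}(\sigma_k;\operatorname{span}\{e_\alpha\})=O(s_k),\qquad\operatorname{dist}(\rho_k;\operatorname{span}\{f_\beta\})=O(t_k).$$

Pass to a subsequence along which $\sigma_k$ and $\rho_k$ converge. The limits lie in the respective spans, so condition (c) of Lemma 2.3 holds. By (4.3) and (4.4),
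$$-\langle\sigma_k,\rho_j\rangle=16^{-i}Q(s_k,t_j),$$
which is (a). For the pairs $(e_\alpha,f_\beta)$, $(e_\alpha,\rho_k)$ and $(\sigma_k,f_\beta)$, the values of $(s,t)$ in (4.3) are $(0,0)$, $(0,t_k)$ and $(s_k,0)$, respectively. This gives (b). Finally, the first coordinate of $\rho_\infty$ equals one. $\square$

## 5. Representations of Planar and Smooth Bodies

We now show that nondifferentiability of $P_\Gamma$ is not by itself an obstruction. A body is *smooth* if it has a unique supporting hyperplane at each boundary point. No bound on curvature is assumed.

THEOREM 5.1 (**admissible representations of planar and smooth bodies**). *Let $\Gamma\subset\mathbb R^m$ be a convex body, and suppose that $m=2$ or that $\Gamma$ is smooth. Then $\Gamma$ has a direct nondegenerate representation, with $g$ affine, over an admissible cone whose dimension depends only on $m$.*

*Proof.* Assume that $0\in\operatorname{int}\Gamma$. Let $X$ be the set of extreme points of the polar body; it is compact in both cases. For $y\in\operatorname{bd}\Gamma$, the set $X_y:=\{u\in X\mid\langle u,y\rangle=1\}$ consists of one point or, when $m=2$, possibly of two linearly independent points.

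By Assouad's theorem [3], $(\mathbb R^m,\|\cdot\|^{1/6})$ has a bi-Lipschitz embedding into a Euclidean space. Composing with inverse stereographic projection, we obtain a continuous mapping $\psi$ from $X$ to the unit sphere $\mathbb S\subset\mathbb R^N$, with $N=N(m)\ge2$, and a constant $M$ such that

$$\|u-u'\|\le M\|\psi(u)-\psi(u')\|^6\quad\text{for }u,u'\in X.\tag{5.1}$$

Let $\chi$ be an even, smooth, compactly supported probability density on $\mathbb R^{m+N}$. Define
$$F_0(y,w):=\max_{u\in X,\ \omega\in\mathbb S}\big\{\langle u,y\rangle+\langle\omega,w\rangle-\|\omega-\psi(u)\|^6\big\},$$
$$F(y,w):=\|w\|^2+\int F_0\big((y,w)+\|w\|^4\zeta\big)\chi(\zeta)\,d\zeta.$$
The function $(z,r)\mapsto\int F_0(z+r\zeta)\chi(\zeta)\,d\zeta$ is convex and is even in $r$, hence nondecreasing in $r\ge0$. So $F$ is convex. It is $\mathcal C^\infty$ where $w\ne0$, and

$$0\le F(y,w)-F_0(y,w)-\|w\|^2\le\text{const}\cdot\|w\|^4.\tag{5.2}$$

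Since $F(\cdot,0)$ is the gauge of $\Gamma$, the convex body $K:=\{F\le1\}$ meets $\{w=0\}$ in $\Gamma\times\{0\}$. Put
$$\Theta:=\operatorname{cone}(\{1\}\times K),\qquad g(y):=(1,y,0).$$
For $y\in\operatorname{bd}\Gamma$, it follows from (5.2) that $N_K(y,0)$ is generated by the vectors $(u,\psi(u))$ with $u\in X_y$. Linear independence of $X_y$ gives nondegeneracy.

By Lemma 2.1(i), it remains to prove that $\operatorname{gph}N_K$ is derivable at each of its points $(z,\nu)$. This is known for $\nu=0$. If $\nu\ne0$ and the $w$-component of $z$ is nonzero, the graph is locally a smooth manifold. So let $z=(y,0)$ with $y\in\operatorname{bd}\Gamma$. After scaling, $\nu$ is a convex combination, with positive weights, of one or two vectors $(u_i,\omega_i)$, where $u_i\in X_y$ and $\omega_i:=\psi(u_i)$. We show that the epi-limit of (2.1) equals $2\|w\|^2$ on

$$D:=\{h=(v,w)\in T_K(z)\mid\langle\nu,h\rangle=0,\ \ w\in\mathbb R_+\omega_i\text{ for each }i\}\tag{5.3}$$

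and $\infty$ elsewhere.

*Lower estimate.* Let $h'=(v',w')\to h=(v,w)$ and $\tau\downarrow0$, with $z+\tau h'\in K$. Then $h\in T_K(z)$, and $\Delta_\tau(h')\to\infty$ unless $\langle\nu,h\rangle=0$. By (5.2),
$$-\frac{\langle(u_i,\omega_i),h'\rangle}\tau\ge\|w'\|^2+\frac1{\tau^2}\max_{\omega\in\mathbb S}\big\{\tau\langle\omega-\omega_i,w'\rangle-\|\omega-\omega_i\|^6\big\}.$$
The maximum is nonnegative. Suppose that $w\notin\mathbb R_+\omega_i$. Then either $w$ has a nonzero component orthogonal to $\omega_i$, or $\langle w,\omega_i\rangle<0$. In both cases, rotating $\omega_i$ through a small angle $\alpha$ in a suitable direction gives $\langle\omega-\omega_i,w'\rangle\ge c\alpha^2$, with $c>0$ uniform for $w'$ near $w$. The choice $\alpha=\tau^{1/3}$ shows that the last term tends to $\infty$. Averaging over $i$ proves the lower estimate.

*Upper estimate.* If two vectors $(u_i,\omega_i)$ occur, then $h\in D$ forces $w=0$ and $\langle u_1,v\rangle=\langle u_2,v\rangle=0$. So $D=\{0\}$, and there is nothing to prove.

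Otherwise $\nu=(u_1,\omega_1)$, and $h\in D$ has the form $(v,s\omega_1)$ with $s=-\langle u_1,v\rangle\ge0$. Put
$$\ell(u,\omega):=\langle(u,\omega),h\rangle=\langle u-u_1,v\rangle-\tfrac s2\|\omega-\omega_1\|^2.$$
Tangency of $h$ means that $\ell(u,\psi(u))\le0$ on $X_y$. The upper epi-limit is lower semicontinuous, so we may replace $h$ by $h+\eta(-y,\omega_1)$ with small $\eta>0$. We may thus assume that $s>0$ and that $\ell(u,\psi(u))<0$ on $X_y\setminus\{u_1\}$. Now
$$F_0(z+\tau h)-1=\max_{u\in X,\ \omega\in\mathbb S}\big\{\langle u,y\rangle-1-\|\omega-\psi(u)\|^6+\tau\ell(u,\omega)\big\}.$$
By (5.1),
$$\|u-u_1\|\le32M\big(\|\omega-\psi(u)\|^6+\|\omega-\omega_1\|^6\big).$$
Hence $\ell(u,\omega)\le\text{const}\cdot\|\omega-\psi(u)\|^6$ near $(u_1,\omega_1)$. If $X_y$ has a second point $u$, then $\ell<0$ near $(u,\psi(u))$. On the remaining compact set, the terms without $\tau$ have a negative maximum. Therefore $F_0(z+\tau h)\le1$ for small $\tau$, and (5.2) gives $F(z+\tau h)\le1+s^2\tau^2+O(\tau^4)$.

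For $c>s^2$ put $h_\tau:=h-c\tau z$. By convexity and $F(0)=0$,
$$F(z+\tau h_\tau)\le(1-c\tau^2)\,F\Big(z+\frac{\tau}{1-c\tau^2}\,h\Big)\le1$$
for small $\tau$. Since $\langle\nu,z\rangle=1$, we have $\Delta_\tau(h_\tau)=2c$. Letting $c\downarrow s^2=\|w\|^2$ completes the proof. $\square$

Intervals are smooth, so Theorem 5.1 and Proposition 4.1 together give the third result announced in Section 1.

COROLLARY 5.2 (**reducibility cannot be omitted**). *Lemma 3.2 and Theorem 3.3 of* [14] *fail without the reducibility assumption, even if $g$ is affine and every feasible point is nondegenerate.*

*Proof.* For the lemma, apply Theorem 5.1 to Shapiro's planar body [19].

For the theorem, apply it to the unit disc. Take $\|y\|=1$ and $0\ne v\perp y$, so that $v\in DN_\Gamma(y,y)(v)$. By the embedding in Lemma 2.1(i), each vector $p$ produced by formula (3.13) of [14] is the first component of an element of $DN_K((y,0),(y,\psi(y)))(v,0)$. The epi-limit computed above vanishes on the line $\mathbb R(v,0)$. Hence $\langle p,v\rangle=0$, and so $p\ne v$. $\square$

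## 6. Concluding Remarks

Directional differentiability of the projection onto the cone places no restriction on planar or smooth feasible bodies. In general, however, it excludes some bodies from every regular representation (1.1), however many variables are added. The exclusion covers all subclasses of admissible cones, including second-order regular cones and cones with semismooth projections.

The threshold $m=3$ for direct nondegenerate representations is exact. We do not claim that $5$ and $35$ are optimal: in each case we only know that the least possible dimension is at least three. The negative results use the $\Theta$-convexity of $g$, and Theorem 4.3 also uses the compactness of $\Phi$. We do not know whether they remain true without these assumptions.
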